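\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\newcommand{\ip}{\mathrm{IP}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\ig}{\mathrm{IG}}
\newcommand{\clp}{\mathrm{CLP}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}

\title{The exact integrality gap of the configuration LP\\
for restricted assignment on up to five machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the integrality gap of the configuration LP for the restricted
assignment problem on up to five machines, with arbitrary processing times and
eligibility sets. Encz, Mastrolilli and Vercesi showed that the gap is $1$ on two
machines, and reported a lower bound of $1.01373$ on three. We prove that it is
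exactly $5/4$ on three machines, and exactly $3/2$ on four and on five.

For any number of machines, we also characterize the families of eligibility sets
that guarantee a gap of $1$: they are the star forests. Finally, we disprove the
half-integrality conjecture of the same authors. Already on three machines, a
variable can be forced to equal $1/q$ for any integer $q\ge2$.
\end{abstract}

\section{Introduction}

The quality of a linear relaxation of a minimization problem is commonly expressed
by its \emph{integrality gap}. For an instance $P$ with integer optimum $\ip(P)$ and
relaxed optimum $\lp(P)$, this is the ratio
\[
 \ig(P):=\frac{\ip(P)}{\lp(P)},
\]
and for a class of instances it is the supremum of these ratios. We study the
\emph{restricted assignment problem} $P|\cM_j|C_{\max}$. Each job $j\in[n]$ has a
processing time, or \emph{size}, $p_j\in\mathbb N_+$ and must be assigned to one
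machine of its eligibility set $\cM_j\subseteq[m]$. The objective is to minimize
the largest machine load. We write $Pm|\cM_j|C_{\max}$ when $m$ is fixed.

Our relaxation is the configuration LP of Bansal and Sviridenko~\cite{BS}.
Svensson~\cite{Sv} proved that its gap is below $2$, and Jansen and
Rohwedder~\cite{JR} lowered the bound to $11/6$. For small $m$, the rounding of
Shchepin and Vakhania~\cite{SV} gives the better bound $2-1/m$. From below, Jansen,
Land and Maack~\cite{JLM} gave a four-machine instance with gap $3/2$.
Shavit~\cite{Sh} classified the smallest instances with this gap among those with
$p_j\in\{1,2\}$ and $|\cM_j|\le2$, and showed that in this class they need four
machines.

The closest work is that of Encz, Mastrolilli and Vercesi~\cite{EMV}. Using
\emph{integrality gap preserving reductions}, they proved
$\ig(P2|\cM_j|C_{\max})=1$. For three machines, they modified an instance of
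Kurpisz et al.~\cite{Ku} and reported the lower bound $1.01373$. They also
conjectured that the configuration LP always has a half-integral optimal solution.

\bigskip

We settle the next three values of $m$; see Table~\ref{tab:results}. For $m=3$
both bounds are new. For $m=4,5$ the upper bound is new and matches the instance
of~\cite{JLM}. In addition, we find all eligibility structures to which the
two-machine theorem extends, and we refute the conjecture.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & Earlier lower bound & Earlier upper bound & Exact gap (this paper)\\
\hline\hline
$3$ & $1.01373$ \cite{EMV} & $5/3$ \cite{SV} & $5/4$\\ \hline
$4$ & $3/2$ \cite{JLM} & $7/4$ \cite{SV} & $3/2$\\ \hline
$5$ & $3/2$ \cite{JLM} & $9/5$ \cite{SV} & $3/2$\\ \hline
\end{tabular}
\caption{The gap of the configuration LP for $Pm|\cM_j|C_{\max}$.}
\label{tab:results}
\end{table}

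Section~\ref{sec:red} defines the relaxation and provides two tools used
throughout. Section~\ref{sec:few} presents the exact gaps,
Section~\ref{sec:elig} treats eligibility structures, and Section~\ref{sec:half}
treats half-integrality. Open problems follow in Section~\ref{sec:concl}. The
complete proofs are in Appendices~\ref{app:half}--\ref{app:elig}.

\section{The configuration LP and a gap-preserving reduction}\label{sec:red}

For a set $C$ of jobs, let $p(C)=\sum_{j\in C}p_j$. Given $T$, a
\emph{configuration} of machine $i$ is a set $C$ of jobs allowed on $i$ with
$p(C)\le T$. The program $\clp(P,T)$ has a variable $x_{i,C}\ge0$ for every such
pair, and the constraints
\[
 \sum_{C}x_{i,C}=1\quad(i\in[m]),\qquad\qquad
 \sum_{i}\sum_{C\ni j}x_{i,C}=1\quad(j\in[n]).
\]
The value $\lp(P)$ is the least integer $T$ for which it is feasible. For a
feasible $x$, we say that $C$ is \emph{used} on $i$ if $x_{i,C}>0$. Every set $K$
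of jobs satisfies
\begin{equation}\label{eq:vol}
 \sum_{i,C}x_{i,C}\,p(C\cap K)=p(K).
\end{equation}
In particular $p([n])\le mT$. A job with $\cM_j=\{i\}$ is \emph{exclusive}; it
belongs to every configuration used on $i$.

For the upper bounds, fix $T=\lp(P)$ and a feasible $x$. We first apply a
reduction from~\cite{EMV}: delete $i$ from $\cM_j$ whenever no configuration used
on $i$ contains $j$. The solution $x$ stays feasible and the integer optimum
cannot decrease. We may therefore assume:
\begin{equation}\label{eq:supp}
 \text{if $i\in\cM_j$, then some configuration used on $i$ contains $j$.}
\end{equation}

Call a job \emph{big} if $p_j>T/2$, and \emph{small} otherwise. It is a standard
observation that the big jobs form a fractional matching with the machines;
compare~\cite{BS}. We use it to select whole configurations.

\begin{lemma}\label{lem:select}
For every set $K$ of jobs there are configurations $C_1,\dots,C_m$, with $C_i$
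used on $i$, such that every big job lies in exactly one of them and
$\sum_i p(C_i\cap K)\ge p(K)$.
\end{lemma}

\begin{proof}
For a big job $j$, let $y_{ij}=\sum_{C\ni j}x_{i,C}$. A configuration contains at
most one big job, so $y$ is a fractional matching that covers each big job exactly
once. By integrality of the bipartite matching polytope, there is a random
matching that covers all big jobs and contains $ij$ with probability $y_{ij}$. If
$i$ is matched to $j$, draw $C_i$ among the configurations containing $j$, in
proportion to $x_{i,C}$. If $i$ is unmatched, draw it in the same way among those
with no big job. Then $\Pr[C_i=C]=x_{i,C}$. By~\eqref{eq:vol}, the expectation of
$\sum_i p(C_i\cap K)$ is $p(K)$, so some outcome attains at least this value.
\end{proof}

A small job may lie in several of the selected configurations, or in none. The
lemma only controls total size.

\section{Restricted assignment on up to five machines}\label{sec:few}

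Our first result concerns three machines.

\begin{restatable}{theorem}{thmthree}\label{thm:three}
$\ig(P3|\cM_j|C_{\max})=5/4$.
\end{restatable}

The lower bound is attained by eight jobs with $|\cM_j|\le2$. For the upper
bound, we select three configurations by Lemma~\ref{lem:select} and show that one
machine can keep its configuration without forcing a load above $T$ on either of
the others (Lemma~\ref{lem:keep}). The jobs left over are small and allowed on
both remaining machines, where they can be balanced greedily. The details are in
Appendix~\ref{app:three}.

A fourth machine raises the gap to $3/2$, and a fifth does not raise it further.

\begin{restatable}{theorem}{thmfive}\label{thm:five}
$\ig(P4|\cM_j|C_{\max})=\ig(P5|\cM_j|C_{\max})=3/2$.
\end{restatable}

Here we place the big jobs first. If the small jobs cannot be added within
makespan $3T/2$, some set of machines is overloaded by a margin that grows with
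its largest big job (Lemma~\ref{lem:obst}). Lemma~\ref{lem:select} supplies a
placement in which only pairs and triples can be overloaded. We then change the
placement in steps. A step shifts a limited amount of load
(Lemma~\ref{lem:step}), too little to turn an overload of that margin into one on
the opposite side. Lemmas~\ref{lem:triple} and~\ref{lem:pair} in
Appendix~\ref{app:five} make this precise for triples and for pairs.

\section{Eligibility structures}\label{sec:elig}

Let $m$ be arbitrary, and let $\cH$ be a family of subsets of $[m]$, each with at
least two elements. Let $\ig(\cH)$ be the gap of the class of instances in which
every $\cM_j$ is a singleton or a member of $\cH$. Any number of jobs may share an
eligibility set. The two-machine theorem of~\cite{EMV} is the case where $\cH$ is
a single edge. We count an isolated vertex as a star.

\begin{restatable}{theorem}{thmelig}\label{thm:elig}
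We have $\ig(\cH)=1$ if and only if $\cH$ is a graph whose components are stars.
If $\cH$ is a graph whose components are stars and triangles, with at least one
triangle, then $\ig(\cH)=5/4$. Every other graph has $\ig(\cH)\ge3/2$, with
equality if each component that is not a star has at most five vertices.
\end{restatable}

For stars, each leaf takes its largest used configuration and the centre takes
the rest. The other cases follow from Section~\ref{sec:few} and known instances;
see Appendix~\ref{app:elig}.

\section{Half-integrality}\label{sec:half}

The conjecture of~\cite{EMV} asserts that $\clp(P,\lp(P))$ always contains a point
with coordinates in $\{0,\frac12,1\}$. On two machines this follows from their
theorem. On three it fails, and so does every variant with a bounded denominator.

\begin{restatable}{theorem}{thmhalf}\label{thm:half}
For every integer $q\ge2$ there is a three-machine instance $P_q$, with
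$|\cM_j|\le2$ for all $j$, such that $\lp(P_q)=q^2$ and every feasible solution of
$\clp(P_q,q^2)$ has a coordinate equal to $1/q$.
\end{restatable}

The instance is given in Table~\ref{tab:inst} and analysed in
Appendix~\ref{app:half}. The case $q=3$ refutes the conjecture, and the case $q=2$
gives the lower bound in Theorem~\ref{thm:three}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
$\cM_j$ & Jobs of $P_q$ & Sizes for $q=2$\\
\hline\hline
$\{1\}$ & one of size $(q-1)^2$ & $1$\\ \hline
$\{2\}$ & one of size $q-1$ & $1$\\ \hline
$\{1,2\}$ & $q$ of size $1$ & $1,1$\\ \hline
$\{2,3\}$ & $q$ of size $q$ & $2,2$\\ \hline
$\{1,3\}$ & $q-1$ of size $q-1$, and one of size $2q-1$ & $1,3$\\ \hline
\end{tabular}
\caption{The instance $P_q$. Its total size is $3q^2$.}
\label{tab:inst}
\end{table}

\section{Conclusion and open problems}\label{sec:concl}

Together with~\cite{EMV}, our results show that the gap on $m=2,3,4,5$ machines is
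$1,\frac54,\frac32,\frac32$. We do not determine it for any $m\ge6$. Our argument
uses $m\le5$ in two ways: at most two big jobs can enter a set of machines in one
step, and the initial placement leaves only pairs and triples overloaded. Is the
gap still $3/2$ on six machines? The case of three identical machines without
restrictions is also left open; by~\cite{Ku} and Theorem~\ref{thm:three}, its gap
lies between $1024/1023$ and $5/4$.

\appendix

\section{Half-integrality}\label{app:half}

Let $J_{ik}$ denote the jobs of $P_q$ with $\cM_j=\{i,k\}$. Each of the three sets
has $q$ jobs, and $p(J_{13})=p(J_{23})=q^2$.

\begin{lemma}\label{lem:feas}
$\lp(P_q)=q^2$.
\end{lemma}

\begin{proof}
The total size is $3q^2$, so $\lp(P_q)\ge q^2$. For the converse, use the
following configurations, all of size exactly $q^2$.
\begin{itemize}
\item Machine $1$ has one configuration of weight $1/q$ for each $j\in J_{13}$.
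It contains the exclusive job and $j$. If $p_j=q-1$, it also contains all of
$J_{12}$.
\item Machine $2$ has one configuration of weight $1/q$ for each $t\in[q]$. It
contains the exclusive job, the $t$-th job of $J_{12}$, and all jobs of $J_{23}$
except the $t$-th.
\item Machine $3$ has $J_{13}$ with weight $(q-1)/q$, and $J_{23}$ with weight
$1/q$.
\end{itemize}
Every non-exclusive job receives weight $1/q$ from one of its machines and
$(q-1)/q$ from the other.
\end{proof}

\thmhalf*

\begin{proof}
By Lemma~\ref{lem:feas}, only the last assertion remains. Let $x$ be feasible for
$\clp(P_q,q^2)$. By~\eqref{eq:vol}, every used configuration has size exactly
$q^2$.

Suppose a configuration used on machine $2$ has $a$ jobs of $J_{23}$ and $b$ jobs
of $J_{12}$. It contains the exclusive job, so $qa+b=q(q-1)+1$. As $0\le b\le q$,
this gives $b=1$ and $a=q-1$.

All sizes in $J_{13}$ are congruent to $-1$ modulo $q$. A configuration used on
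machine $3$ therefore contains none or all of $J_{13}$, so it equals $J_{23}$ or
$J_{13}$. Summing the job constraints over $J_{23}$ gives
$q=(q-1)+q\,x_{3,J_{23}}$, that is, $x_{3,J_{23}}=1/q$.
\end{proof}

\section{Restricted assignment on up to five machines}

\subsection{The three-machine case}\label{app:three}

Take $C_1,C_2,C_3$ from Lemma~\ref{lem:select} with $K=[n]$. Call a job
\emph{fixed} if it is big or exclusive. Each fixed job lies in exactly one $C_i$.
Let $F$ be the set of the other jobs, and let $v_i=p(C_i\cap F)$. Subtracting the
fixed jobs from the inequality of the lemma gives
\begin{equation}\label{eq:v}
 v_1+v_2+v_3\ge p(F).
\end{equation}
For $i\ne k$, let $F_{ik}=\{j\in F:\cM_j=\{i,k\}\}$. If machine $k$ receives
exactly $C_k$, the jobs of $F_{ik}\setminus C_k$ are forced onto $i$.

\begin{lemma}\label{lem:keep}
There is a machine $k$ such that $p(F_{ik}\setminus C_k)\le v_i$ for both
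$i\ne k$.
\end{lemma}

\begin{proof}
Draw an arc $k\to i$ if $p(F_{ik}\setminus C_k)>v_i$, and suppose that every
machine has an outgoing arc. Then there is a directed triangle, or a directed
$2$-cycle entered by an arc from the third machine. In both cases there is a path
$k\to i\to l$ through three distinct machines. The sets
\[
 C_k\cap F,\qquad F_{ik}\setminus C_k,\qquad F_{il}
\]
are pairwise disjoint, since the jobs of $F_{il}$ are not allowed on $k$. Their
sizes are $v_k$, more than $v_i$, and more than $v_l$, respectively. This
contradicts~\eqref{eq:v}.
\end{proof}

\thmthree*

\begin{proof}
By Theorem~\ref{thm:half}, the instance of Table~\ref{tab:inst} with $q=2$ has LP
value $4$ and no integral solution at $T=4$. Its gap is thus at least $5/4$.

For the upper bound, assume that Lemma~\ref{lem:keep} holds with $k=3$. Assign
$C_3$ to machine $3$. To machine $i\in\{1,2\}$, assign the fixed jobs of $C_i$ and
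the jobs of $F_{i3}\setminus C_3$. Its load is then at most $p(C_i)\le T$.

Every job still unassigned is small and allowed on both machines $1$ and $2$.
Moreover,
\[
 p([n])-p(C_3)\le p(C_1)+p(C_2)\le2T.
\]
As in list scheduling~\cite{Gr}, put these jobs one at a time on the less loaded
of the two machines. Just before $j$ is placed, that machine has load at most
$(2T-p_j)/2$. Afterwards its load is at most $T+p_j/2\le5T/4$.
\end{proof}

\subsection{The four- and five-machine cases}\label{app:five}

Let $M=[5]$ be the set of machines. Rescale the sizes so that $T=2$. Small jobs
then have size at most $1$, big jobs have size in $(1,2]$, and we seek a schedule
of makespan at most $3$.

A \emph{placement} $\nu$ assigns the big jobs to pairwise distinct eligible
machines. A machine is \emph{occupied} if it receives a big job, and \emph{free}
otherwise. For $X\subseteq M$ we use the following notation.
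\begin{itemize}
\item $b_\nu(X)$ is the total size of the big jobs placed on $X$.
\item $\beta_\nu(X)\in[1,2]$ is the largest size of such a job, or $1$ if there is
none.
\item $w(X)$ is the total size of the small jobs \emph{confined} to $X$, that is,
those with $\cM_j\subseteq X$.
\item $e_\nu(X)=b_\nu(X)+w(X)-2|X|$ is the \emph{excess} of $X$.
\end{itemize}
We omit braces around single machines. By~\eqref{eq:supp}, a big job placed on $i$
shares a configuration with all exclusive jobs of $i$, and these fit on $i$ in any
case. Hence $e_\nu(i)\le0$. By~\eqref{eq:vol}, also $e_\nu(M)\le0$. The function
$w$ is supermodular, and so is $e_\nu$. Consequently,
\begin{equation}\label{eq:super}
 e_\nu(X)+e_\nu(Y)\le e_\nu(X\cup Y)\qquad\text{whenever }|X\cap Y|\le1.
\end{equation}
Let $a(Y)=w(M)-w(M\setminus Y)$ be the total size of the small jobs allowed
somewhere in $Y$. From $e_\nu(M)\le0$ we obtain
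\begin{equation}\label{eq:compl}
 e_\nu(M\setminus Y)\le2|Y|-b_\nu(Y)-a(Y).
\end{equation}
Call machine $k$ \emph{active} if $a(k)>1$. Then~\eqref{eq:compl} gives
\begin{equation}\label{eq:four}
 e_\nu(M\setminus k)<1\qquad\text{if $k$ is active, or occupied in $\nu$.}
\end{equation}

A placement $\mu$ is \emph{$S$-balanced} if $e_\mu(S)\le0$ and
$e_\mu(S\setminus k)\le0$ for all $k\in S$.

\begin{lemma}\label{lem:bal}
For every $S\subseteq M$ there is an $S$-balanced placement.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:select} to the set $K$ of small jobs confined to $S$, and let
$\mu$ place each big job on the machine whose configuration contains it. Then
$w(S)\le\sum_{i\in S}p(C_i\cap K)$. The term of $i$ is at most $2-b_\mu(i)$, which
gives $e_\mu(S)\le0$. Bounding the term of $k$ by $w(S)-w(S\setminus k)$ instead
gives $e_\mu(S\setminus k)\le0$.
\end{proof}

A set $X$ is \emph{blocked} in $\nu$ if the small jobs confined to $X$ cannot be
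added to $\nu$ with all loads at most $3$. An \emph{obstruction} is an
inclusion-wise minimal blocked set. A placement without an obstruction extends to
a schedule of makespan at most $3$, so our task is to find one.

The next proof uses layers of movable jobs and a lexicographic potential, a device
familiar from local search~\cite{Sv,JR}; a similar reachability argument appears
in the unit-time case of~\cite{EMV}. What we need beyond this is the dependence
on $\beta_\nu(X)$.

\begin{lemma}\label{lem:obst}
Let $X$ be an obstruction of $\nu$.
\begin{enumerate}
\item[(a)] $w(X)-w(X\setminus k)>1$ for all $k\in X$. In particular, all machines
of $X$ are active.
\item[(b)] $e_\nu(X)>(1+\beta_\nu(X))/2\ge1$. In particular, $|X|\ge2$ and
$X\ne M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The small jobs confined to $X\setminus k$ can be added. The other small jobs
confined to $X$ are all allowed on $k$. If their total size were at most $1$, they
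would fit there, and $X$ would not be blocked.

(b) Start from $\nu$ and the exclusive small jobs, so that all loads are at most
$2$. Let $K$ be a minimal set of non-exclusive small jobs confined to $X$ that
cannot be added with loads at most $3$. Let $j_0$ be a smallest job of $K$, and
let $s\le1$ be its size.

Consider an assignment of $K\setminus\{j_0\}$ with loads $L_i\le3$. Put
$X_0=\cM_{j_0}$. For $r\ge1$, let $X_r$ consist of the machines outside the
earlier layers on which some job of $K$ assigned to $X_{r-1}$ is allowed. Let
$n_r$ be the number of jobs of $K$ on $X_r$. Choose the assignment so that
$(n_0,n_1,\dots)$ is lexicographically smallest.

The union $Y$ of the layers equals $X$. Indeed, $j_0$ and the jobs of $K$ on $Y$
are confined to $Y$. If $Y\subsetneq X$, then $Y$ is not blocked, and rescheduling
these jobs within $Y$ would accommodate all of $K$.

Every $i\in X_0$ has $L_i>3-s\ge2$, since $j_0$ does not fit. If a machine of
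$X_r$ with $r\ge1$ had load at most $2$, we could move a job to it from $X_{r-1}$.
This would preserve $X_0,\dots,X_{r-1}$ and $n_0,\dots,n_{r-2}$, and decrease
$n_{r-1}$. Hence all terms on the right of
\[
 e_\nu(X)\ge s+\sum_{i\in X}(L_i-2)
\]
are positive. As $|X_0|\ge2$, we get $e_\nu(X)>s+2(1-s)=2-s$. This proves (b) if
no machine of $X$ is occupied.

Otherwise, let $k\in X$ hold a big job of size $\beta=\beta_\nu(X)$. Since
$L_k>2$, it also holds a job of $K$, so $L_k\ge\beta+s$. Using $k$ and one machine
of $X_0\setminus k$, we get
\[
 e_\nu(X)>s+(\beta+s-2)+(1-s)=\beta+s-1.
\]
The average of the two lower bounds is $(1+\beta)/2$.
\end{proof}

Two placements are \emph{adjacent} if they differ in one job, or if they occupy
the same set of machines. In particular, a placement is adjacent to itself.

\begin{lemma}\label{lem:step}
Any two placements are joined by a sequence of adjacent placements. If $\nu$ and
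$\nu'$ are adjacent, then $e_{\nu'}(X)-e_\nu(X)\le\beta_{\nu'}(X)$ for every
$X\subseteq M$.
\end{lemma}

\begin{proof}
If $\nu$ and $\nu'$ occupy different sets, some machine $k$ is free in $\nu$ and
holds a job $j$ in $\nu'$. Moving $j$ to $k$ in $\nu$ reduces the number of jobs on
which they differ. The first claim follows by induction.

The second claim is clear if only one job moves. If the occupied sets coincide,
the same number $t$ of big jobs enter and leave $X$, and
$t\le\min\{|X|,5-|X|\}\le2$. An entering job has size at most
$\beta=\beta_{\nu'}(X)$, and a leaving job has size above $1$. The excess thus
grows by at most $2(\beta-1)\le\beta$.
\end{proof}

From now on, fix an $M$-balanced placement $\mu$. Thus $e_\mu(X)\le0$ whenever
$|X|\ge4$.

\begin{lemma}\label{lem:triple}
If $e_\mu(S)>1$ for some set $S$ of three active machines, then some placement has
no obstruction.
\end{lemma}

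\begin{proof}
Let $S=\{1,2,3\}$. For $k\in\{4,5\}$, the inequalities $e_\mu(S\cup k)\le0$ and
$e_\mu(S)>1$ imply $w(S\cup k)-w(S)<1$. By supermodularity and
Lemma~\ref{lem:obst}(a), no obstruction of any placement contains exactly one of
$4$ and $5$. Each obstruction is therefore \emph{inner}, meaning contained in $S$,
or \emph{outer}, meaning that it contains $\{4,5\}$. By~\eqref{eq:four} and
Lemma~\ref{lem:obst}(b), an outer obstruction has at most one machine in $S$.

Suppose $X$ is an inner obstruction of $\nu$, and $Y$ is an outer obstruction of
an adjacent placement $\nu'$. Then $|X\cap Y|\le1$, and $X\cup Y$ either equals
$M$ or misses one active machine. By~\eqref{eq:super} and~\eqref{eq:four}, the
excesses of $X$ and $Y$ sum to less than $1$ in any single placement. Applying
Lemma~\ref{lem:step} once to $X$ and once to $Y$ gives
\[
 e_\nu(X)+e_{\nu'}(Y)<1+\min\{\beta_\nu(X),\beta_{\nu'}(Y)\}.
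\]
By Lemma~\ref{lem:obst}(b), however, the left side exceeds
$1+(\beta_\nu(X)+\beta_{\nu'}(Y))/2$. So such $X$ and $Y$ do not exist.

If every placement had an obstruction, it would follow by connectivity that all
obstructions of all placements are of the same kind. But an $S$-balanced placement
has no inner obstruction. And $\mu$ has no outer obstruction $Y$,
because~\eqref{eq:super} would give $e_\mu(Y)\le e_\mu(M)-e_\mu(S)<0$.
\end{proof}

\begin{lemma}\label{lem:pair}
Suppose that at least four machines are active, and that $e_\mu(S)\le1$ for every
set $S$ of three active machines. Then some placement has no obstruction.
\end{lemma}

\begin{proof}
We may assume that $\mu$ has an obstruction. By Lemma~\ref{lem:obst} and the
hypothesis, it is a pair, say $U=\{1,2\}$. Let $Q=\{3,4,5\}$. Say that a placement
$\nu$ \emph{relieves} $U$ if $e_\nu(U)\le(1+\beta_\nu(U))/2$. A $U$-balanced
placement relieves $U$, and $\mu$ does not. Among the placements that relieve $U$,
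choose $\nu$ differing from $\mu$ in the fewest jobs. We record three properties.

\begin{enumerate}
\item[(i)] \emph{A machine of $Q$ that is occupied in $\mu$ is occupied in $\nu$.}

Otherwise, return to it the job it holds in $\mu$. Either nothing changes on $U$,
or the excess of $U$ drops by more than $1$ while the threshold drops by at most
$1/2$. The new placement relieves $U$ and is closer to $\mu$, a contradiction.

\item[(ii)] \emph{$e_\nu(X)<1$ whenever $|X|\ge4$.}

By~\eqref{eq:four}, it suffices to consider $X=M\setminus k$ with $k$ inactive and
free in $\nu$. Then $k\in Q$, so $k$ is free in $\mu$ by (i). Hence
$e_\nu(X)=e_\mu(X)\le0$.

\item[(iii)] \emph{$e_\nu(U)>(1-g)/2$, where $g=\beta_\nu(Q)$.}

If $\nu$ and $\mu$ occupy the same machines, let $\nu'=\mu$. Otherwise, take a
machine that is occupied in $\mu$ and free in $\nu$, and obtain $\nu'$ from $\nu$
by returning its job. In both cases $\nu'$ is adjacent to $\nu$ and does not
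relieve $U$. By Lemma~\ref{lem:step}, the number
\[
 e_{\nu'}(U)-e_\nu(U)=e_\nu(Q)-e_{\nu'}(Q)
\]
is at most $\beta_{\nu'}(U)$ and at most $g$, hence at most their average.
Subtracting it from $e_{\nu'}(U)>(1+\beta_{\nu'}(U))/2$ proves (iii).
\end{enumerate}

Suppose that $\nu$ has an obstruction $X$. By (ii) it is a pair or a triple, and
$X\ne U$ since $\nu$ relieves $U$. In each of the three possible cases we
contradict Lemma~\ref{lem:obst}(b).

\medskip\noindent
\emph{Case 1: $|X\cap Q|\ge2$.} Then $|X\cap U|\le1$ and $|X\cup U|\ge4$.
By~\eqref{eq:super} and (iii),
\[
 e_\nu(X)<e_\nu(X\cup U)+\frac{g-1}{2}.
\]
If $\beta_\nu(X)\ge g$, then (ii) gives $e_\nu(X)<(1+\beta_\nu(X))/2$. Otherwise a
big job of size $g$ lies on the only machine outside $X\cup U$. Then
$e_\nu(X\cup U)\le2-g$ by~\eqref{eq:compl}, and $e_\nu(X)<(3-g)/2<1$.

\medskip
In the other two cases we may assume $X\cap Q=\{3\}$. Let $S=\{1,2,3\}$ and
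$c=\beta_\mu(\{4,5\})$. The machines of $S$ are active, so $e_\mu(S)\le1$. For
$k\in\{4,5\}$, the inequality $e_\mu(S\cup k)\le0$ gives $e_\mu(S)\le2-b_\mu(k)$.
Together,
\begin{equation}\label{eq:c}
 e_\mu(S)\le2-c.
\end{equation}

\noindent
\emph{Case 2: $X=S$.} At least one of $4$ and $5$ is active. If both are occupied
in $\nu$, then~\eqref{eq:compl} gives $e_\nu(S)<4-2-1=1$. Otherwise, by (i), at
most one of them is occupied in $\mu$, and that machine stays occupied in $\nu$.
Hence
\[
 e_\nu(S)-e_\mu(S)=b_\mu(\{4,5\})-b_\nu(\{4,5\})\le c-1,
\]
and~\eqref{eq:c} gives $e_\nu(S)\le1$.

\medskip\noindent
\emph{Case 3: $X=\{i,3\}$ with $i\in U$.} Let $h=\beta_\mu(U)$ and
$\Delta=b_\nu(3)-b_\mu(3)$. Clearly $\Delta\le\beta_\nu(X)$. If $\Delta>0$, the job
that $\nu$ places on machine $3$ lies on $U$ or on $\{4,5\}$ in $\mu$. Thus in any
case $\Delta\le\max\{h,c\}\le h+c-1$. We now use $e_\nu(i)\le0$, supermodularity,
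\eqref{eq:c}, Lemma~\ref{lem:obst}(b) for the obstruction $U$ of $\mu$, and the
average of the two bounds on $\Delta$:
\begin{align*}
 e_\nu(X)&\le e_\nu(X)-e_\nu(i)\le e_\nu(S)-e_\nu(U)
   =e_\mu(S)-e_\mu(U)+\Delta\\
 &<(2-c)-\frac{1+h}{2}+\frac{\beta_\nu(X)+h+c-1}{2}
   =\frac{2-c+\beta_\nu(X)}{2}\le\frac{1+\beta_\nu(X)}{2}.
\end{align*}
All three cases are impossible, so $\nu$ has no obstruction.
\end{proof}

\thmfive*

\begin{proof}
Adding an idle machine changes neither optimum. It therefore suffices to prove the
upper bound for five machines and the lower bound for four.

If at most three machines are active, let $S$ be a triple containing them. In an
$S$-balanced placement every subset of $S$ has excess at most $0$, so there is no
obstruction by Lemma~\ref{lem:obst}. If at least four machines are active,
Lemma~\ref{lem:triple} or Lemma~\ref{lem:pair} gives a placement without an
obstruction. Hence $\ip(P)\le3T/2$.

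For the lower bound, we recall the instance of~\cite[Table 1]{JLM}. It has a job of
size $2$ on $\{2,3\}$, two unit jobs on each of $\{1,2\}$ and $\{3,4\}$, and an
exclusive unit job on each of $1$ and $4$. For $T=2$, give every machine two
configurations of weight $1/2$. Machines $2$ and $3$ take either the job of size
$2$ or their two unit jobs. Machines $1$ and $4$ take their exclusive job with
either one of their shared jobs. Thus $\lp(P)=2$. In an integral schedule, one of
the pairs $\{1,2\}$ and $\{3,4\}$ has total load $5$, so $\ip(P)\ge3$.
\end{proof}

\section{Eligibility structures}\label{app:elig}

The next lemma extends the averaging argument that~\cite{EMV} use for two
identical machines.

\begin{lemma}\label{lem:star}
If $\cH$ is a star, then $\ig(\cH)=1$.
\end{lemma}

\begin{proof}
Let $r$ be the centre, and let $\ell_i=\sum_Cx_{i,C}\,p(C)\le T$. Assign to each
leaf $i$ a configuration $C_i$ of largest size among those used on $i$, so that
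$p(C_i)\ge\ell_i$. These sets are disjoint, because no job is allowed on two
leaves. They contain all exclusive jobs of the leaves, so every remaining job is
allowed on $r$. By~\eqref{eq:vol}, the remaining jobs have total size at most
$p([n])-\sum_{i\ne r}\ell_i=\ell_r\le T$.
\end{proof}

\thmelig*

\begin{proof}
Suppose first that some $E\in\cH$ has at least three elements. Kurpisz et
al.~\cite[pp.~235--236]{Ku} give fifteen jobs of integer size whose configuration
LP on three identical machines is feasible at $T=1023$, but which have no schedule
of makespan $1023$. Give these jobs the eligibility set $E$, and put an exclusive
job of size $1023$ on all but three machines of $E$. This shows
$\ig(\cH)\ge1024/1023$.

Now let $\cH$ be a graph. Both optima are maxima over its components, so
$\ig(\cH)$ is the largest gap of a component. A star has gap $1$ by
Lemma~\ref{lem:star}. A triangle has gap $5/4$ by Theorem~\ref{thm:three}, whose
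lower-bound instance has $|\cM_j|\le2$. Every other connected graph contains a
path on four vertices as a subgraph. It therefore admits the instance
of~\cite{JLM} recalled above, and has gap at least $3/2$. If it has at most five
vertices, equality follows from Theorem~\ref{thm:five}.
\end{proof}

\end{document}
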